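\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\bW}{\mathbb W}
\newcommand{\bB}{\mathbb B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bn}{\mathbf n}
\newcommand{\ob}{\mathfrak o}
\newcommand{\fm}{\mathfrak m}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf Stackelberg--Nash Null Controllability of Quasi-linear Parabolic Equations under a Wave Observability Condition}
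\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quasi-linear parabolic equation, in any space dimension, whose diffusion depends on the state and its gradient. It is controlled by one leader and any number of followers, each with its own observation region. We prove Stackelberg--Nash null controllability when waves are observable from a certain set containing the leader's region. This condition follows from the usual hypothesis that a common observation region meets the leader's region. It also holds for arbitrary follower and observation regions in dimension one, and in any dimension if waves are observable from a compact part of the leader's region. As in earlier work, the followers' controls are strongly penalized and range over a small ball, and their targets vanish exponentially at the final time. The initial value need not be small: it suffices that the leader alone can steer it to zero before the final time along a regular, uniformly parabolic trajectory. The proof decouples the optimality system by an algebraic Riccati equation.
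\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, Stackelberg--Nash strategy, null controllability, Riccati equation, geometric control condition

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59, 91A65

\section{Introduction and main results}

Fix $T>0$, integers $n,N\ge1$, an exponent $q>n+2$, and a bounded connected open set $\Omega\subset\R^n$ of class $C^\infty$ with outer unit normal $\bn$. Write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Let $\omega_0$ be a nonempty relatively open subset of $\overline\Omega$. For $k=1,\dots,N$, let $\omega_k\subset\Omega$ be open and let $\xi_k\in L^\infty(\Omega)$ vanish outside $\omega_k$. The state equation is
\begin{equation}\label{state}
\begin{cases}
\displaystyle y_t-\sum_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y)=u+\sum_{k=1}^N\xi_kv_k&\text{in }Q,\\
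y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
A \emph{leader control} is a function $u\in L^q(Q)$ that vanishes for $x\notin\omega_0$, and $v_1,\dots,v_N$ are the \emph{follower controls}. The functions $a^{ij}=a^{ji}$ and $f$ belong to $C^3(\R^{1+n})$, $f(0,0)=0$, and the matrix $a_0=(a^{ij}(0,0))$ is positive definite.

One may think of $y$ as the temperature of a body whose conductivity varies with the temperature and its gradient. Each follower operates a heater and cares about the temperature in one part of the body. There is no physical reason for these parts to coincide, or to meet the place where the leader acts. Our main aim is to dispense with such requirements.

We work in the spaces
\[
\bW=\{y\in W^{2,1}_q(Q): y|_\Sigma=0\},\qquad Y=\{y\in W^{2-2/q,q}(\Omega): y|_{\partial\Omega}=0\}.
\]
Here $Y$ is the space of time traces of $\bW$, and $W^{2,1}_q(Q)\subset C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$ for $0<\alpha<1-(n+2)/q$; see \cite{LSU}. Put
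\[
\ba(y,\zeta)=\Big(\sum_i a^{ij}(y,\zeta)\zeta_i\Big)_{1\le j\le n},\qquad
\cN(y)=-\nabla\cdot\ba(y,\nabla y)+f(y,\nabla y).
\]
The Jacobian matrix $\ba_\zeta$ is called positive definite when its symmetric part is.

\begin{definition}
A \emph{null trajectory} is a pair $(\bar y,\bar u)$, where $\bar y\in\bW$ and $\bar u$ is a leader control, such that $\bar y_t+\cN(\bar y)=\bar u$, the matrix $\ba_\zeta(\bar y,\nabla\bar y)$ is positive definite on $\overline Q$, and $\bar y=0$ for $t\ge T'$, for some $T'\in(0,T)$.
\end{definition}

This definition involves no followers, and $(0,0)$ is always a null trajectory. Given a null trajectory, Lemma \ref{wp} provides $r_0>0$ such that \eqref{state} has a unique solution $y\in\bW$ whenever
\begin{equation}\label{adm}
|y_0-\bar y(0)|_Y<r_0,\qquad |u-\bar u|_{L^q(Q)}<r_0,\qquad v=(v_1,\dots,v_N)\in\cV=\cV_1\times\dots\times\cV_N.
\end{equation}
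Here $\cV_k$ is the open ball of radius $r_0$ about zero in $L^q(\omega_k\times(0,T))$. The cost of the $k$-th follower is
\[
J_k(v;u)=\frac{\mu_k}2\int_0^T\!\!\int_{\omega_k}|v_k|^2\,dxdt+\frac{\nu_k}2\int_Q b_k(x)|y-y_{k,d}|^2\,dxdt,
\]
where $\mu_k,\nu_k>0$, $y_{k,d}\in L^q(Q)$, and $b_k\in L^\infty(\Omega)$. Typically $b_k$ is the characteristic function of an observation region $\omega_{k,d}$, or a smooth cutoff. We write
\[
b=(b_1,\dots,b_N),\qquad \eps_k=\nu_k/\mu_k,\qquad |\eps|=\eps_1+\dots+\eps_N.
\]

\begin{definition}
Let $u$ be fixed. A point $v\in\cV$ is a \emph{Nash equilibrium} if, for every $k$, $v_k$ minimizes $J_k$ over $\cV_k$ when the other components are frozen. It is a \emph{Nash quasi-equilibrium} if, for every $k$, the derivative of $J_k$ with respect to $v_k$ vanishes at $v$.
\end{definition}

The leader looks for a control $u$ such that $y(T)=0$ when the followers answer with their Nash equilibrium.

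For linear and semilinear equations with two followers, this problem was solved by Araruna, Fern\'andez-Cara and Santos \cite{AFS} when $\omega_{1,d}=\omega_{2,d}$ meets $\omega_0$. Araruna, Fern\'andez-Cara, Guerrero and Santos \cite{AFGS} added the case in which $\omega_{1,d}\cap\omega_0$ and $\omega_{2,d}\cap\omega_0$ are nonempty and different. These results do not cover observation regions that miss $\omega_0$, or distinct regions with the same trace on $\omega_0$. Nonlinear diffusion in dimension one was considered in \cite{NL}.

The closest work is that of Dong, Liu and Zhang \cite{DLZ}, whose formulation we follow. They treat \eqref{state} in any dimension with two followers, large $\mu_k$, and a common observation weight equal to one on part of $\omega_0$. Their initial value is small in $C_0^{3+\alpha}(\Omega)$, and their targets are small and vanish exponentially at $T$. The recent papers \cite{CSSV,Loli}, on a Stefan problem and a quasi-linear system, keep the intersection hypotheses even in dimension one.

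To state our geometric assumption, let $\cO$ be a connected component of $\omega_0$.
\begin{itemize}
\item A vector $e\in\R^N$ is \emph{visible from} $\cO$ if $b(x)=\beta(x)e$ a.e.\ on some ball in $\cO$, with a scalar function $\beta$ bounded below by a positive constant. Let $E_\cO$ be the span of these vectors, or $\{0\}$ if there are none.
\item Let $V_\cO$ be the largest relatively open subset of $\overline\Omega$ on which $b(x)\in E_\cO$ a.e. Let $U_\cO$ be the union of the components of $V_\cO$ that meet $\cO$.
\end{itemize}
Set $U=\omega_0\cup\bigcup_\cO U_\cO$. Our assumption is the following.

\medskip
\noindent{\bf (G)} \emph{There are a compact set $\cK\subset U$ and $S,C>0$ such that all solutions of $\Phi_{ss}=\nabla\cdot(a_0\nabla\Phi)$ in $\Omega\times(0,S)$ with zero Dirichlet data satisfy}
\[
|\Phi(0)|_{L^2(\Omega)}+|\Phi_s(0)|_{H^{-1}(\Omega)}\le C|\Phi|_{L^2(\cK\times(0,S))}.
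\]

The time $S$ is unrelated to $T$, and $\omega_1,\dots,\omega_N$ play no role. By \cite[Chapter VII]{Lions88}, (G) holds if $U$ contains
\[
\Gamma(x_0)=\{x\in\partial\Omega:(x-x_0)\cdot\bn(x)\ge0\}
\]
for some $x_0\in\R^n$. It also holds if the interior of a compact subset of $U$ satisfies the geometric control condition in the setting of Bardos, Lebeau and Rauch \cite{BLR}. Thus (G) is satisfied in each of the following cases.
\begin{enumerate}
\item[(a)] $n=1$, with arbitrary $\omega_0$ and $b$.
\item[(b)] $\omega_0$ contains some $\Gamma(x_0)$, or a compact set whose interior satisfies the geometric control condition. Again $b$ is arbitrary. In (a) and (b), the observation regions may miss $\omega_0$ and may separate it from all the followers.
\item[(c)] $b(x)\in E_\cO$ a.e.\ in $\Omega$ for some $\cO$, so that $U=\overline\Omega$. This includes the geometry of \cite{AFS,DLZ}, where $E_\cO=\R(1,1)$. For connected $\omega_0$ and Lipschitz observation regions, it includes that of \cite{AFGS}, where $E_\cO=\R^2$.
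\item[(d)] $N=2$, and $b_1=b_2=1$ on a ball in $\omega_0$ that lies in a component of $\overline\Omega\setminus\operatorname{supp}(b_1-b_2)$ containing some $\Gamma(x_0)$. This allows an arbitrarily small $\omega_0$ inside two distinct observation regions.
\item[(e)] $\omega_0$ meets a component of $\overline\Omega\setminus\operatorname{supp}b$ containing some $\Gamma(x_0)$.
\end{enumerate}

Our principal result is the following.

\begin{theorem}\label{main}
Assume {\rm(G)}. There is $\Lambda>0$ such that the following holds with $\rho(t)=e^{\Lambda/(T-t)}$. For every null trajectory $(\bar y,\bar u)$ there are $\delta\in(0,r_0)$ and $C>0$ such that, whenever
\begin{equation}\label{small}
|y_0-\bar y(0)|_Y+\sum_{k=1}^N\frac{\nu_k}{\mu_k}\big(1+|\rho y_{k,d}|_{L^q(Q)}\big)\le\delta,
\end{equation}
we have:
\begin{enumerate}
\item[\rm(i)] For every leader control with $|u-\bar u|_{L^q(Q)}<r_0$, there is exactly one Nash quasi-equilibrium in $\cV$, and it is the unique Nash equilibrium in $\cV$.
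\item[\rm(ii)] For one of these leader controls, the state associated with the equilibrium satisfies $y(T)=0$. This equilibrium has the form $v_k=\xi_kp_k$, and
\[
|(u-\bar u,\;y-\bar y,\;p_1,\dots,p_N)|_{W^{2,1}_q(Q)}\le C\Big(|y_0-\bar y(0)|_Y+\sum_{k=1}^N\frac{\nu_k}{\mu_k}|\rho(y_{k,d}-\bar y)|_{L^q(Q)}\Big).
\]
\end{enumerate}
\end{theorem}

The choice $\bar y=0$ gives local null controllability in any time. Other choices give results for large data, such as the next one.

\begin{theorem}\label{large}
Assume {\rm(G)}. Suppose that $f=0$, that the $a^{ij}$ depend only on $\nabla y$, and that $\ba_\zeta$ is bounded and uniformly positive definite on $\R^n$. Let $y_0\in C_0^{2+\alpha}(\Omega)$, $0<\alpha<1$, be arbitrary. Then there is $T_0>0$ such that for every $T>T_0$ some null trajectory starts at $y_0$. For such $T$ and any targets with $\rho y_{k,d}\in L^q(Q)$, conclusions {\rm(i)} and {\rm(ii)} hold once all the ratios $\mu_k/\nu_k$ are large enough.
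\end{theorem}

\begin{remark}
Up to the values of the non-explicit constants, Theorems 1.1 and 1.2 of \cite{DLZ} are the case $N=2$, $b_1=b_2$, $\bar y=0$ of Theorem \ref{main} in geometry (c). Indeed, take for $\omega_0$ the open set where their leader's cutoff equals one, and take $q$ large. Then $u$ and $v_k$ are small in $C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$, and small H\"older balls lie in $\cV_k$. Their condition on the targets implies ours when their Carleman parameter is large, because
\[
|\rho y_{k,d}|_{L^q}^q\le|y_{k,d}|_{L^\infty}^{q-2}\,|\rho^{q/2}y_{k,d}|_{L^2}^2.
\]
\end{remark}

\begin{remark}
We do not claim that (G) is necessary. It fails, for example, in a disk when a small $\omega_0$ lies in the hole of an annular observation region common to all followers. Our theorems say nothing about that case.
\end{remark}

The proofs in \cite{AFS,AFGS,DLZ} apply global Carleman estimates to the forward--backward adjoint system. They need the intersection hypotheses to remove local terms. We instead solve an algebraic Riccati equation, which reduces the linearized problem near $t=T$ to a single forward heat equation with a small nonlocal potential. Nonlocal heat equations were studied in \cite{FLZ}, under analyticity assumptions on the kernel that are not available here. However, observability of waves is stable under every small bounded perturbation, and this gives observability from $\cK$. The Riccati equation also turns the nonlocal adjoint equation back into a local system, through which we pass from $\omega_0$ to $\cK$.

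Several of the tools are borrowed. Riccati decoupling of optimality systems is classical \cite{Lions71}. The passage from waves to heat is due to Russell \cite{Russell}, and we use Miller's transmutation \cite{Miller06}. It was applied to forward systems with disjoint control and coupling regions in \cite{AL,RT}. We propagate smallness by local Carleman estimates in the manner of \cite{LR}, and iterate an interpolation inequality as in \cite{Miller10,PW}. Source terms are handled by the method of \cite{LTT}.

Section 2 characterizes the equilibrium. Section 3 contains the decoupling and the observability inequality. The linearized optimality system is controlled in Section 4, and the two theorems are proved in Section 5.

\section{Characterization of the Nash equilibrium}

Fix a null trajectory. Increasing $T'$, we may assume that $T-T'\le1$. Constants denoted by $C$ never depend on $\mu_k$, $\nu_k$, $y_0$ or the targets. We use the following form of \cite[Chapter IV, Theorem 9.1]{LSU}, also with time reversed.

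\begin{lemma}\label{Lp}
Let $\mathcal P$ be a uniformly elliptic second order operator in nondivergence form, with principal coefficients in $C(\overline Q)$ and the other coefficients in $L^q(Q)$. Let $2\le\tilde q\le q$, $F\in L^{\tilde q}(Q)$ and $y_0\in Y$. Then the problem $y_t+\mathcal Py=F$, $y|_\Sigma=0$, $y(0)=y_0$ has a unique solution in $W^{2,1}_{\tilde q}(Q)$. Its norm is at most $C(|F|_{L^{\tilde q}(Q)}+|y_0|_Y)$.
\end{lemma}

The map $\cN:\bW\to L^q(Q)$ is of class $C^1$. Its derivative and the formal adjoint of the derivative are
\begin{align*}
\cN'(y)z&=-\nabla\cdot(\ba_\zeta\nabla z+\ba_yz)+f_\zeta\cdot\nabla z+f_yz,\\
\cN'(y)^*p&=-\nabla\cdot(\ba_\zeta^\top\nabla p+f_\zeta p)+\ba_y\cdot\nabla p+f_yp,
\end{align*}
with coefficients evaluated at $(y,\nabla y)$. Put $\cA=\cN'(\bar y)$. After the divergences are expanded, Lemma \ref{Lp} applies to $\cA$ and $\cA^*$.

\begin{lemma}\label{wp}
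There is $r_0>0$ such that, under \eqref{adm}, equation \eqref{state} has a unique solution $y\in\bW$. It is a bounded $C^1$ function of the data. Moreover, with uniform constants:
\begin{enumerate}
\item[\rm(1)] The states $y,y'$ associated with $v,v'\in\cV$ and the same $y_0,u$ satisfy $|y-y'|_{L^2(0,T;H^1)}\le C|v-v'|_{L^2}$.
\item[\rm(2)] For $G\in L^q(Q)$, the problem $-p_t+\cN'(y)^*p=G$, $p(T)=0$ has a unique solution in $\bW$, and $|p|_\bW\le C|G|_{L^q(Q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a ball in $\bW$ centered at $\bar y$ on which $\ba_\zeta(y,\nabla y)$ is uniformly positive definite. The operator $\cN'(y)^*\in\mathcal L(\bW,L^q(Q))$ depends continuously on $y$. Hence (2) holds on this ball if its radius is small.

By Lemma \ref{Lp}, the derivative of $y\mapsto(y_t+\cN(y),y(0))$ at $\bar y$ is an isomorphism from $\bW$ onto $L^q(Q)\times Y$. The inverse function theorem gives $r_0$ and a solution in the ball, with $C^1$ dependence on the data.

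The difference of two such solutions solves a uniformly parabolic linear equation in divergence form with bounded coefficients. The energy estimate gives (1). Finally, suppose that another solution in $\bW$ agrees with $y$ up to a time $t_*\in[0,T)$. The two solutions and their gradients are continuous, so the equation for their difference is uniformly parabolic for a short time after $t_*$. They agree there too, and uniqueness follows.
\end{proof}

For $v\in\cV$ with state $y$, let $p_k(v)\in\bW$ solve
\begin{equation}\label{adj}
-p_{k,t}+\cN'(y)^*p_k=-\eps_kb_k(y-y_{k,d}),\qquad p_k(T)=0.
\end{equation}

\begin{proposition}\label{nash}
Let $y_0$ and $u$ satisfy \eqref{adm}. A point $v\in\cV$ is a Nash quasi-equilibrium if and only if $v_k=\xi_kp_k(v)$ for all $k$. There is $\delta_1>0$, independent of $y_0$ and $u$, such that if
\[
\kappa:=\sum_k\eps_k\big(1+|y_{k,d}|_{L^q(Q)}\big)\le\delta_1,
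\]
then exactly one such point exists, and it is the unique Nash equilibrium.
\end{proposition}

\begin{proof}
The derivative $z$ of the state with respect to $v_k$, in a direction $w$, solves $z_t+\cN'(y)z=\xi_kw$, $z(0)=0$. Multiplying \eqref{adj} by $z$ gives
\begin{equation}\label{grad}
\partial_{v_k}J_k(v;u)w=\mu_k\int_0^T\!\!\int_{\omega_k}\big(v_k-\xi_kp_k(v)\big)w\,dxdt.
\end{equation}
This proves the first assertion.

By Lemma \ref{wp}, $|p_k(v)|_\bW\le C\kappa$. In particular, $p_k(v)$ and its gradient are bounded by $C\kappa$. The difference $p_k(v)-p_k(v')$ solves the backward equation for $\cN'(y)^*$ with right-hand side
\[
-\eps_kb_k(y-y')+\big(\cN'(y')^*-\cN'(y)^*\big)p_k(v').
\]
The norm of this expression in $L^2(0,T;H^{-1})$ is at most $C\kappa|y-y'|_{L^2(0,T;H^1)}$. Therefore
\[
|p_k(v)-p_k(v')|_{L^2(Q)}\le C\kappa|v-v'|_{L^2}.
\]
For small $\kappa$, the map $v\mapsto(\xi_kp_k(v))_k$ is thus $\frac12$-Lipschitz on $\cV$ for the $L^2$ norm. It takes values in $\{v:\max_k|v_k|_{L^q}\le r_0/2\}$, which is closed in $L^2$ by Fatou's lemma. So it has exactly one fixed point in $\cV$.

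The same Lipschitz bound and \eqref{grad} show that $\partial_{v_k}J_k$ is monotone in $v_k$. Hence $J_k$ is convex in $v_k$ on the open ball $\cV_k$, and equilibria and quasi-equilibria coincide.
\end{proof}

We are led to control the linear system
\begin{equation}\label{lin}
\begin{cases}
y_t+\cA y=u+Dp+F&\text{in }Q,\\
-p_t+\cA^*p=By+G&\text{in }Q,\\
y=0,\quad p=0&\text{on }\Sigma,\\
y(0)=y_0,\quad p(T)=0&\text{in }\Omega,
\end{cases}
\end{equation}
where $p=(p_1,\dots,p_N)$, scalar operators act componentwise, and
\[
Dp=\sum_kd_kp_k,\qquad d_k=\xi_k^2,\qquad By=(-\eps_kb_ky)_{1\le k\le N}.
\]

We normalize \eqref{lin} for use in Sections 3 and 4. A linear change of the space variable makes $a_0=I$. For $t\ge T'$ we then have $\cA=-\Delta+\mathbf f\cdot\nabla+f_y(0,0)$, with a constant vector $\mathbf f$. Put $g(x)=e^{\mathbf f\cdot x/2}$, and replace $(y,u,F,p,G)$ by $(y/g,u/g,F/g,gp,gG)$. The system keeps its form, with $g^{-1}\cA g$, $g^{-2}d_k$ and $g^2b$ in place of $\cA$, $d_k$ and $b$. These changes preserve the spaces $E_\cO$ and condition (G). We may therefore assume that, for a real constant $c_0$,
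\[
\cA=\cA^*=L:=-\Delta+c_0\qquad\text{for }t\ge T'.
\]

\section{Observability inequality for a decoupled parabolic equation}

Let $H=L^2(\Omega)$ and $\cD=H^2(\Omega)\cap H^1_0(\Omega)$, so that $L$ is self-adjoint with domain $\cD$. We write $\|\cdot\|$ for the norms of $H$, of $H^N$, and of operators between these spaces. The constants in this section do not depend on $\eps$, $T$ or $\bar y$.

We begin with the Riccati equation. Since $L$ need not be positive, we include a finite rank feedback supported in the leader's region. Fix $\chi\in C_0^\infty(\omega_0\cap\Omega)$ with $\chi\ge0$ and $\chi\not\equiv0$.

\begin{lemma}\label{ric}
There are $\eps_*\in(0,1]$ and a bounded operator $K:H\to C^2(\overline\Omega)$, whose values vanish outside $\operatorname{supp}\chi$, with the following properties. Its adjoint in $H$ satisfies $\|K^*\varphi\|\le C\|\chi\varphi\|$. For $|\eps|\le\eps_*$ there is $X\in\mathcal L(H^N,H)$ such that $\|X\|\le C$ and
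\begin{equation}\label{riccati}
(L+K)X+XL+D+XBX=0\qquad\text{on }\cD^N.
\end{equation}
The operators $X:\cD^N\to\cD$ and $X^*:\cD\to\cD^N$ are uniformly bounded, and the adjoint of \eqref{riccati} holds on $\cD$.
\end{lemma}

\begin{proof}
Let $\lambda_1$ be the lowest eigenvalue of $L$, and put $\lambda_*=|\lambda_1|+2$. Let $\Pi$ be the spectral projection onto the eigenvalues not exceeding $\lambda_*$. The elements of $\Pi H$ are analytic in $\Omega$, so $\Pi\chi\Pi$ is invertible on $\Pi H$. Set
\[
K=(\lambda_*-\lambda_1)\,\chi\,(\Pi\chi\Pi)^{-1}\Pi.
\]
The stated properties of $K$ are clear. Also $K=K\Pi$ and $\Pi K=(\lambda_*-\lambda_1)\Pi$.

If $y_t+(L+K)y=0$, it follows that $\|\Pi y(t)\|\le e^{-\lambda_*t}\|y(0)\|$. Duhamel's formula then gives $\|(I-\Pi)y(t)\|\le C(1+t)e^{-\lambda_*t}\|y(0)\|$. Thus $\|e^{-t(L+K)}\|\,\|e^{-tL}\|\le Ce^{-t}$, and
\[
\mathcal S(Z)=\int_0^\infty e^{-t(L+K)}Ze^{-tL}\,dt
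\]
defines a bounded operator $\mathcal S$ on $\mathcal L(H^N,H)$. Since $\|B\|\le C|\eps|$, the map $X\mapsto-\mathcal S(D+XBX)$ is a contraction of the closed ball of radius $1+\|\mathcal S(D)\|$ when $|\eps|$ is small. Let $X$ be its fixed point.

For $p\in\cD^N$ and $\varphi\in\cD$, integrate the derivative of $\langle(D+XBX)e^{-tL}p,\,e^{-t(L+K^*)}\varphi\rangle$ over $(0,\infty)$. This yields
\[
\langle Xp,(L+K^*)\varphi\rangle+\langle XLp,\varphi\rangle+\langle(D+XBX)p,\varphi\rangle=0.
\]
The remaining assertions follow from the self-adjointness of $L$.
\end{proof}

Put $M=L+XB$. As we verify in Section 4, the change of unknowns $z=y+Xp$, $w=u-KXp$ makes \eqref{lin} triangular for $t\ge T'$:
\begin{equation}\label{tri}
z_t+Mz=w+F-XG,\qquad -p_t+(L+BX)p=Bz+G.
\end{equation}
We therefore study $\varphi(t)=e^{-tM^*}\varphi_0$. The operators $M$ and $M^*$ are uniformly bounded perturbations of $L$, so their semigroups are uniformly analytic. For $0<t\le1$ we have
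\begin{equation}\label{smooth}
\|\varphi(t)\|+t\|\varphi_t(t)\|+t|\varphi(t)|_{H^2}\le C\|\varphi_0\|,\qquad
\|\varphi(t)\|\le Ct^{-1/2}|\varphi_0|_{H^{-1}}.
\end{equation}
Define $\theta_k=\eps_k(X^*\varphi)_k$ and $h_k=\eps_k(X^*K^*\varphi)_k$. The adjoint of \eqref{riccati} gives
\begin{equation}\label{local}
\varphi_t+L\varphi=b\cdot\theta,\qquad
\theta_{k,t}-L\theta_k=\eps_kd_k\varphi+h_k,\qquad
\|h(t)\|\le C\|\chi\varphi(t)\|.
\end{equation}
This system is local except for $h$, which is controlled by the values of $\varphi$ in $\omega_0$.

Next we need a local Carleman estimate. It is of a standard type, and we include the proof to track the length of the time interval.

\begin{lemma}\label{carl}
Let $x_0\in\Omega$ and $0<r<R$, and write $\varrho=|x-x_0|$. Assume that $(x-x_0)\cdot\bn\ge0$ on $\partial\Omega\cap\{\varrho\le R\}$. For an interval $J=(t_1,t_2)$ of length $\ell\le1$, put
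\[
\alpha(\varrho)=\frac2r-\frac1\varrho,\qquad \vartheta(t)=\frac1{(t-t_1)(t_2-t)},\qquad \phi=-s\vartheta\alpha.
\]
There are $s_0\ge1$ and $C>0$, independent of $J$, such that
\[
\iint_{\Omega\times J}(s\vartheta)^3e^{2\phi}W^2\le C\iint_{\Omega\times J}e^{2\phi}|\sigma W_t+\Delta W|^2
\]
for all $s\ge s_0\ell$, $\sigma=\pm1$, and all $W\in W^{2,1}_2(\Omega\times J)$ that vanish on $\partial\Omega\times J$ and are supported in $\{r\le\varrho\le R\}$.
\end{lemma}

\begin{proof}
Let $w=e^\phi W$. Then $e^\phi(\sigma W_t+\Delta W)=P_1+P_2$, where
\[
P_1=\Delta w+(|\nabla\phi|^2-\sigma\phi_t)w,\qquad P_2=\sigma w_t-2\nabla\phi\cdot\nabla w-(\Delta\phi)w.
\]
Integration by parts gives
\begin{align*}
\iint P_1P_2={}&2\iint\nabla^2\phi(\nabla w,\nabla w)-\iint_{\partial\Omega\times J}\partial_\bn\phi\,|\partial_\bn w|^2\\
&+\iint\Big(2\nabla^2\phi(\nabla\phi,\nabla\phi)-\tfrac12\Delta^2\phi+\tfrac12\phi_{tt}-2\sigma\nabla\phi\cdot\nabla\phi_t\Big)w^2.
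\end{align*}
With $\fm=s\vartheta\varrho^{-3}$, we have
\[
\nabla\phi=-\fm(x-x_0),\qquad \nabla^2\phi\ge-\fm I,\qquad \nabla^2\phi(\nabla\phi,\nabla\phi)=2\fm|\nabla\phi|^2.
\]
In particular, the boundary contribution is nonnegative. Moreover,
\[
\iint\fm|\nabla w|^2=-\iint\fm wP_1+\iint\big(\fm|\nabla\phi|^2-\sigma\fm\phi_t+\tfrac12\Delta\fm\big)w^2.
\]
Since $P_1^2+4\fm wP_1\ge-4\fm^2w^2$, we obtain
\[
\iint(P_1+P_2)^2\ge4\iint\fm|\nabla\phi|^2w^2-C\iint\big(s\vartheta+s|\vartheta''|+s^2\vartheta|\vartheta'|+s^2\vartheta^2\big)w^2.
\]
On the support of $w$ we have $\fm|\nabla\phi|^2\ge R^{-7}(s\vartheta)^3$. Also $\vartheta\ge4/\ell^2$, $|\vartheta'|\le\ell\vartheta^2$ and $|\vartheta''|\le3\ell^2\vartheta^3$. For $s\ge\ell$, the last bracket is therefore at most $C(\ell/s)(s\vartheta)^3$. It is absorbed when $s_0$ is large.
\end{proof}

To obtain regular controls, we measure the observation in a weak norm. Fix a bounded open set $\hat\omega\subset\R^n$ with $\hat\omega\cap\overline\Omega=\omega_0$, and an integer $m>2+(n+1)/2$. Extend $\varphi$ by zero outside $\Omega$. For $0<\tau\le1$, let
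\[
\ob=\sup\Big\{\int_0^\tau\!\!\int_\Omega\varphi w\,dxdt:\ w\in H_0^m(\hat\omega\times(0,\tau)),\ |w|_{H^m}\le1\Big\}.
\]
Until the end of the proof of Proposition \ref{lit}, assume that $\|\varphi_0\|=1$, so that $\ob\le C$. Put $I_c=(\tau/2-c\tau,\tau/2+c\tau)$. By \eqref{smooth} and Lemma \ref{ric},
\begin{equation}\label{apriori}
|(\varphi,\theta)|_{W^{2,1}_2(\Omega\times I_{1/4})}\le C/\tau.
\end{equation}
We call a function $W$, depending on $(\varphi_0,\tau,\eps)$, \emph{small on} a set $A\subset\overline\Omega$ if
\[
|W|_{L^2(A\times I_c)}\le e^{C/\tau}\ob^\gamma
\]
for some $C>0$, $c\in(0,1/4]$ and $\gamma\in(0,1)$ independent of $(\varphi_0,\tau,\eps)$. Both $c$ and $\gamma$ may be decreased, so smallness is preserved under finite sums of functions and finite unions of sets. Powers of $1/\tau$ are absorbed in $e^{C/\tau}$.

\begin{lemma}\label{prop}
Let $V\subset\overline\Omega$ be relatively open and connected. Let the components $W_j$ of $W$ be fixed linear combinations of $\varphi,\theta_1,\dots,\theta_N$. Suppose that
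\[
|\sigma_jW_{j,t}+\Delta W_j|\le C(|W|+|\tilde h|)\quad\text{in }V\times(0,\tau),\qquad\sigma_j\in\{1,-1\},
\]
where $\tilde h$ is small on compact subsets of $V$. If $W$ is small on one ball in $V$, then it is small on every compact subset of $V$.
\end{lemma}

\begin{proof}
Let $V'$ be the set of points of $V$ that have a relative neighborhood on which $W$ is small. It suffices to show that $V'=V$.

\step1 Let $x_0\in V'\cap\Omega$, and write $\bB_R$ for the ball of radius $R$ about $x_0$. Suppose that $\overline{\bB_R}\cap\overline\Omega\subset V$ and that the boundary condition of Lemma \ref{carl} holds. We claim that $\bB_R\cap\overline\Omega\subset V'$.

Fix $0<R_1<R_2<R$. Choose $r<R_1/4$ such that $\bB_{4r}\subset\Omega$ and $W$ is small on $\bB_{4r}$. The inequality $|\nabla W|^2_{L^2(\bB_{2r})}\le C|W|_{L^2(\bB_{4r})}|W|_{H^2(\Omega)}$ and \eqref{apriori} show that $\nabla W$ is small on $\bB_{2r}$. Take $c$ and $\gamma$ valid for these two functions and for $\tilde h$ on $\overline{\bB_R}\cap\overline\Omega$.

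Let $\chi_1(x)$ be a smooth cutoff supported in $\{r<\varrho<R\}$ and equal to one on $\{2r\le\varrho\le R_2\}$. Apply Lemma \ref{carl} to each $\chi_1W_j$ on $J=I_c$, where $\ell=2c\tau$, and sum over $j$. Since $s\vartheta\ge4s_0$, the term $C|W|$ is absorbed after increasing $s_0$. Thus
\[
\iint e^{2\phi}|\chi_1W|^2\le C\iint e^{2\phi}\big(|\chi_1\tilde h|^2+|[\Delta,\chi_1]W|^2\big).
\]
Put $\lambda=4s/\ell^2$, $\alpha_2=\alpha(R_2)$ and $\alpha_1=(\alpha(R_1)+\alpha_2)/2<\alpha_2$. We have $e^\phi\le1$ for $\varrho\ge r$, and $e^\phi\le e^{-\lambda\alpha_2}$ for $\varrho\ge R_2$. For a small fixed $c'<c$, we also have $e^\phi\ge e^{-\lambda\alpha_1}$ on $\{2r\le\varrho\le R_1\}\times I_{c'}$. Using \eqref{apriori} in the region $\varrho\ge R_2$, we find
\[
|W|_{L^2((\bB_{R_1}\cap\Omega)\times I_{c'})}\le e^{C/\tau}e^{\lambda\alpha_1}\big(\ob^\gamma+e^{-\lambda\alpha_2}\big)\qquad\text{for all }\lambda\ge4s_0/\ell.
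\]
Choose $\lambda=4s_0/\ell+\gamma\alpha_2^{-1}\log^+(1/\ob)$, or let $\lambda\to\infty$ if $\ob=0$. The right side is then at most $e^{C/\tau}\ob^{\gamma(1-\alpha_1/\alpha_2)}$. This proves the claim.

\step2 By the claim, the nonempty open set $V'\cap\Omega$ is closed in $V\cap\Omega$. The latter is connected because $\partial\Omega$ is smooth. Hence $V\cap\Omega\subset V'$.

For $x_*\in V\cap\partial\Omega$, take $x_0=x_*-\frac R2\bn(x_*)$ with $R$ small. On $\partial\Omega\cap\overline{\bB_R}$ we have $(x-x_0)\cdot\bn(x)=R/2+O(R^2)>0$. The claim gives $x_*\in V'$.
\end{proof}

\begin{proposition}\label{lit}
The function $\varphi$ is small on every compact subset of $U$.
\end{proposition}

\begin{proof}
We pass from $\varphi$ in $\omega_0$ to the visible combinations of the $\theta_k$, and then to $U$.

\step1 Let $A\subset\omega_0$ be compact. Choose $\chi_2\in C_0^\infty(\hat\omega\times I_{1/4})$ equal to one on $A\times I_{1/8}$, with derivatives of order $j$ bounded by $C_j\tau^{-j}$. Then
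\[
|\chi_2\varphi|_{H^{-m}(\R^{n+1})}\le C\tau^{-m}\ob,\qquad |\chi_2\varphi|_{H^1(\R^{n+1})}\le C\tau^{-2}.
\]
By interpolation, $\varphi$ is small on $A$, with $\gamma=1/(m+1)$. By \eqref{local}, $h$ is small on $\overline\Omega$.

\step2 Let $\cO$ be a component of $\omega_0$, let $e$ be visible from $\cO$, and put $\Theta=e\cdot\theta$. On some ball $A\Subset\cO\cap\Omega$ we have $\varphi_t+L\varphi=\beta\Theta$ with $\beta\ge\beta_0>0$. Choose $0\le\chi_3\in C_0^\infty(A\times I_{1/8})$ equal to one on $A'\times I_{1/16}$, where $A'$ is a smaller ball, with derivative bounds as above. By \eqref{apriori},
\[
\beta_0\iint\chi_3\Theta^2\le\iint\varphi\,(-\partial_t+L)(\chi_3\Theta)\le C\tau^{-3}|\varphi|_{L^2(A\times I_{1/8})}.
\]
So $\Theta$ is small on $A'$. By \eqref{local}, $|\Theta_t+\Delta\Theta|\le C(|\Theta|+|\varphi|+|h|)$. Lemma \ref{prop}, with $V=\cO$ and $\tilde h=|\varphi|+|h|$, shows that $\Theta$ is small on compact subsets of $\cO$.

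\step3 Choose a basis $e^1,\dots,e^l$ of $E_\cO$ made of visible vectors, with $l=0$ allowed. Put
\[
W=(\varphi,\;e^1\cdot\theta,\;\dots,\;e^l\cdot\theta).
\]
In $V_\cO$, the vector $b(x)$ is a combination of the $e^j$ with bounded coefficients, so $|b\cdot\theta|\le C|W|$ there. By \eqref{local}, $W$ satisfies the inequalities of Lemma \ref{prop} in $V_\cO$, with $\tilde h=|h|$.

Every component of $V_\cO$ that meets $\cO$ contains a ball on which $W$ is small, by Steps 1 and 2. Hence $W$ is small on compact subsets of that component. A finite covering completes the proof.
\end{proof}

We can now prove the observability inequality. This is the only place where (G) is used.

\begin{proposition}\label{obs}
Assume {\rm(G)}. After decreasing $\eps_*$, there is $C_0>0$ such that
\[
\|e^{-\tau M^*}\varphi_0\|\le e^{C_0/\tau}\,\ob\qquad\text{for all }|\eps|\le\eps_*,\quad 0<\tau\le1,\quad \varphi_0\in H.
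\]
\end{proposition}

\begin{proof}
We first perturb the wave equation, then transmute, and finally iterate.

\step1 Let $\Phi\in H^2(0,S;H)\cap L^2(0,S;\cD)$ solve $\Phi_{ss}-\Delta\Phi+B^*X^*\Phi=0$. Let $\Phi^0$ be the free wave with the same data at $s=0$, and put $\mathcal E=\|\Phi(0)\|+|\Phi_s(0)|_{H^{-1}}$. Duhamel's formula gives $\sup_s\|\Phi-\Phi^0\|\le C|\eps|\mathcal E$. We apply (G) to $\Phi^0$ and absorb this error. For small $\eps_*$ we get
\begin{equation}\label{wave}
\mathcal E\le C|\Phi|_{L^2(\cK\times(0,S))}.
\end{equation}
The same estimate holds on $(-S,0)$.

\step2 On a bounded interval, the Dirichlet heat equation is null controllable from any subinterval in time $\ell\le1$, with $L^2$ cost at most $e^{C/\ell}$; see \cite{FZ}. On $(-S-1,S+1)$, let the Dirac mass at zero evolve freely for a time $\ell/2$. Then steer it to zero at time $\ell$ by a control supported in $(S,S+1)$. The heat kernel has squared $L^2$ norm at most $Ct^{-1/2}$ at time $t$. By restriction to $(0,\ell)\times(-S,S)$, we obtain a function $\mathsf k(t,s)$ with
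\[
\mathsf k_t=\mathsf k_{ss},\qquad \mathsf k(0,\cdot)=\delta_{s=0},\qquad \mathsf k(\ell,\cdot)=0,\qquad |\mathsf k|_{L^2}\le e^{C/\ell}.
\]

Let $0<t_1<t_2\le1$ and $\ell=t_2-t_1$. Put $\psi(t)=e^{c_0t}\varphi(t)$, which solves $\psi_t-\Delta\psi+B^*X^*\psi=0$, and define
\[
\Phi(s)=\int_0^\ell\mathsf k(t,s)\psi(t_2-t)\,dt.
\]
Then $\Phi\in L^2(-S,S;\cD)$. Testing against a function of $s$ and integrating by parts in $t$, we find
\[
\Phi_{ss}-\Delta\Phi+B^*X^*\Phi=-\psi(t_2)\,\delta_{s=0}.
\]
Thus Step 1 applies on each side of $s=0$, and $\Phi_s(0^+)-\Phi_s(0^-)=-\psi(t_2)$. By \eqref{wave} and the Cauchy--Schwarz inequality,
\begin{equation}\label{trans}
|\varphi(t_2)|_{H^{-1}}\le e^{C/(t_2-t_1)}|\varphi|_{L^2(\cK\times(t_1,t_2))}.
\end{equation}

\step3 By Proposition \ref{lit}, $\varphi$ is small on $\cK$. Apply \eqref{trans} on the corresponding interval $I_c$. Then use the second estimate in \eqref{smooth} from the right end of $I_c$ to $\tau$. By homogeneity,
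\[
\|\varphi(\tau)\|\le e^{C/\tau}\ob^\gamma\|\varphi(0)\|^{1-\gamma}
\]
for all $\varphi_0$. The observation norm over a subinterval of $(0,\tau)$ is at most $\ob$. By translation in time,
\[
\|\varphi(t')\|\le e^{C/(t'-t)}\ob^\gamma\|\varphi(t)\|^{1-\gamma},\qquad 0\le t<t'\le\tau.
\]
Choose $\varkappa>1$ with $\varkappa(1-\gamma)<1$, and apply this inequality successively on the intervals $(\tau\varkappa^{-j-1},\tau\varkappa^{-j})$. After $i$ steps,
\[
\|\varphi(\tau)\|\le\exp\Big(\frac{C}{\tau(1-\varkappa^{-1})}\sum_{j<i}\varkappa^j(1-\gamma)^j\Big)\,\ob^{1-(1-\gamma)^i}\,(C\|\varphi_0\|)^{(1-\gamma)^i}.
\]
The series converges, and the result follows as $i\to\infty$.
\end{proof}

\section{Null controllability of the linearized optimality system}

From now on, $\Lambda=100C_0$ and $\rho(t)=e^{\Lambda/(T-t)}$.

\begin{proposition}\label{linear}
Assume {\rm(G)}. There are $\delta_2,C>0$ such that, for $|\eps|\le\delta_2$, there is a linear map $(y_0,F,G)\mapsto(y,p,u)$ with the following properties. It is defined for $y_0\in Y$ and $\rho(F,G)\in L^q(Q)^{1+N}$. The function $u$ is a leader control, \eqref{lin} holds, and
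\[
|\rho^{1/2}(y,p,u)|_{W^{2,1}_q(Q)}\le C\mathcal M,\qquad\text{where }\mathcal M=|y_0|_Y+|\rho(F,G)|_{L^q(Q)}.
\]
\end{proposition}

\begin{proof}
We control the first equation in \eqref{tri}, match the solution at $T'$, and then raise its regularity.

\step1 For $0<\tau\le1$, define $\mathcal T:H_0^m(\hat\omega\times(0,\tau))\to H$ by
\[
\mathcal Tw=\int_0^\tau e^{-(\tau-t)M}w(t)|_\Omega\,dt.
\]
The norm of $\mathcal T^*\varphi_0$ is $\ob$. By Proposition \ref{obs} and Hilbert space duality, there is a linear map $z_0\mapsto w$, of norm at most $e^{C_0/\tau}$, such that $e^{-\tau M}z_0+\mathcal Tw=0$. Extended by zero, $w$ belongs to $C^2(\R^{n+1})$, and $|w|_{C^2}\le Ce^{C_0/\tau}\|z_0\|$.

Let $\tilde F=F-XG$ and $t_j=T-(T-T')(1.1)^{-j}$. Given $z_0\in H$, put
\[
z_{j+1}=\int_{t_j}^{t_{j+1}}e^{-(t_{j+1}-t)M}\tilde F(t)\,dt,\qquad j\ge0.
\]
On $(t_j,t_{j+1})$, let $w$ be the above control that steers $z_j$ to zero. Put $w=0$ for $t\le T'$. The solution of $z_t+Mz=w+\tilde F$, $z(T')=z_0$, then satisfies $z(t_j)=z_j$ for all $j$.

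Since $t_{j+1}-t_j=(T-t_{j+1})/10$ and $T-t_{j-1}=1.21\,(T-t_{j+1})$, we have for $j\ge1$
\[
e^{C_0/(t_{j+1}-t_j)}=\rho(t_{j+1})^{0.1},\qquad
\|z_j\|+\int_{t_j}^{t_{j+1}}\|\tilde F\|\,dt\le\frac{C\mathcal M}{\rho(t_{j-1})}\le\frac{C\mathcal M}{\rho(t_{j+1})^{0.8}}.
\]
The weight $\rho$ is increasing, and it is bounded on $[t_0,t_1]$. Therefore
\begin{equation}\label{zw}
\rho(t)^{0.7}\Big(\|z(t)\|+\sum_{i\le2}|\nabla^i_{x,t}w(t)|_{L^\infty}\Big)\le C(\|z_0\|+\mathcal M),\qquad T'\le t<T.
\end{equation}

\step2 Let $(\hat y,z_0)\in C([0,T'];H)\times H$, and take $z,w$ from Step 1. Define $p\in C([0,T];H^N)$ by $p(T)=0$ and
\[
-p_t+(L+BX)p=Bz+G\quad\text{on }(T',T),\qquad
-p_t+\cA^*p=B\hat y+G\quad\text{on }(0,T').
\]
Here and below we take energy solutions with zero Dirichlet data. The value $p(t)$ involves the sources only at later times, and $\rho$ is increasing. Hence \eqref{zw} gives
\begin{equation}\label{pest}
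\sup_{t<T}\rho(t)^{0.7}\|p(t)\|\le C|\eps|\big(\sup_t\|\hat y(t)\|+\|z_0\|\big)+C\mathcal M.
\end{equation}
Set $u=w+KXp$ on $(0,T)$. This function vanishes for $x\in\overline\Omega\setminus\omega_0$. On $(0,T')$, let $y$ solve $y_t+\cA y=u+Dp+F$, $y(0)=y_0$. Consider the affine map
\[
(\hat y,z_0)\longmapsto\big(y,\;y(T')+Xp(T')\big).
\]
Since $w=0$ on $(0,T')$, it depends on its argument only through $p$. By \eqref{pest}, its linear part has norm at most $C|\eps|$. For small $\delta_2\le\eps_*$, it therefore has a unique fixed point. This point depends linearly on $(y_0,F,G)$ and has norm at most $C\mathcal M$.

At the fixed point, extend $y$ to $(T',T)$ by $y=z-Xp$. The extension is continuous at $T'$. On $(T',T)$ we have $p\in H^1(T',T;H^N)\cap L^2(T',T;\cD^N)$ and $-p_t+Lp=By+G$. By \eqref{riccati},
\begin{align*}
y_t+Ly&=(w+F-XG-XBz)+X(By+G-Lp)-LXp\\
&=w+F-(XBX+XL+LX)p\\
&=w+KXp+Dp+F.
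\end{align*}
Thus \eqref{lin} holds. By \eqref{zw} and \eqref{pest},
\begin{equation}\label{L2}
\sup_{t<T}\rho(t)^{0.7}\big(\|y(t)\|+\|p(t)\|+|u(t)|_{L^\infty}\big)\le C\mathcal M.
\end{equation}

\step3 Suppose that $|\rho^\sigma(y,p)|_{L^{\tilde q}(Q)}\le C\mathcal M$ for some $\tilde q\in[2,q]$ and $\sigma\in(0.5,0.7]$. Let $0.5\le\sigma'<\sigma$. Then $|(\rho^{\sigma'})_t|\le C\rho^\sigma$, so the right-hand sides of
\begin{align*}
(\partial_t+\cA)(\rho^{\sigma'}y)&=\rho^{\sigma'}(u+Dp+F)+(\rho^{\sigma'})_t\,y,\\
(-\partial_t+\cA^*)(\rho^{\sigma'}p)&=\rho^{\sigma'}(By+G)-(\rho^{\sigma'})_t\,p
\end{align*}
are bounded by $C\mathcal M$ in $L^{\tilde q}(Q)$. Also $\rho^{\sigma'}p\to0$ in $H^N$ as $t\to T$, by \eqref{L2}. Lemma \ref{Lp} and the uniqueness of energy solutions give
\[
|\rho^{\sigma'}(y,p)|_{W^{2,1}_{\tilde q}(Q)}\le C\mathcal M.
\]
By Sobolev embedding, our supposition now holds with $\sigma$ replaced by $\sigma'$ and $1/\tilde q$ replaced by $\max\{1/q,\;1/\tilde q-1/(n+2)\}$.

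Starting from $(\tilde q,\sigma)=(2,0.7)$, we reach $\tilde q=q$ with some $\sigma>0.5$ in finitely many steps. One more step, with $\sigma'=0.5$, gives the required bound for $(y,p)$. The bound for $u=w+KXp$ follows from \eqref{zw} and the boundedness of $KX:H^N\to C^2(\overline\Omega)$.
\end{proof}

\section{Proofs of the main results}

We return to the original variables, in which Proposition \ref{linear} remains valid.

\subsection{Controllability of the quasi-linear optimality system}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\delta<\min\{r_0,\delta_1,\delta_2\}$. Since $\rho\ge1$, assertion (i) follows from Proposition \ref{nash}.

For (ii), we seek $y=\bar y+\eta$, $u=\bar u+\tilde u$ and $v_k=\xi_kp_k$ satisfying \eqref{state} and \eqref{adj}. Write $Z=(\eta,p)$, and define $\mathcal R=(\mathcal R_0,\dots,\mathcal R_N)$ by
\[
\mathcal R_0(Z)=\cN(\bar y)+\cA\eta-\cN(\bar y+\eta),\qquad
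\mathcal R_k(Z)=\big(\cA^*-\cN'(\bar y+\eta)^*\big)p_k.
\]
The requirement is that $(\eta,p,\tilde u)$ solve \eqref{lin} with the data
\begin{equation}\label{data}
\eta(0)=y_0-\bar y(0),\qquad F=\mathcal R_0(Z),\qquad G_k=\mathcal R_k(Z)+\eps_kb_k(y_{k,d}-\bar y).
\end{equation}
Let $\mathcal Z$ be the Banach space of all $Z$ with $\rho^{1/2}Z\in\bW^{1+N}$, normed by $|Z|_{\mathcal Z}=|\rho^{1/2}Z|_{W^{2,1}_q(Q)}$. Put $[Z]=|Z|+|\nabla Z|$. Then
\begin{equation}\label{emb}
|\rho^{1/2}[Z]|_{L^\infty(Q)}+|\rho^{1/2}\nabla^2Z|_{L^q(Q)}+|Z|_{W^{2,1}_q(Q)}\le C|Z|_{\mathcal Z}.
\end{equation}

The expression $\cN(y)$ is affine in $\nabla^2y$, with coefficients that are $C^2$ functions of $(y,\nabla y)$. The expression $\cN'(y)^*p$ is a sum of terms of the forms $c\,\partial^2p$, $c\,\partial^2y\,\partial^ip$ and $c\,\partial^ip$, where $i\le1$ and $c$ is a $C^1$ function of $(y,\nabla y)$. For $[Z],[Z']\le1$, the mean value theorem therefore gives the pointwise bound
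\begin{align*}
|\mathcal R(Z)-\mathcal R(Z')|\le{}&C\big([Z]+[Z']\big)\Big(|\nabla^2(Z-Z')|+(1+|\nabla^2\bar y|)[Z-Z']\Big)\\
&+C\big(|\nabla^2Z|+|\nabla^2Z'|\big)[Z-Z'].
\end{align*}
Multiply by $\rho=\rho^{1/2}\rho^{1/2}$ and use \eqref{emb}. For $Z,Z'$ near zero in $\mathcal Z$,
\begin{equation}\label{quad}
|\rho(\mathcal R(Z)-\mathcal R(Z'))|_{L^q(Q)}\le C\big(|Z|_{\mathcal Z}+|Z'|_{\mathcal Z}\big)|Z-Z'|_{\mathcal Z}.
\end{equation}

Set
\[
\mathcal M_0=|y_0-\bar y(0)|_Y+\sum_k\eps_k|\rho(y_{k,d}-\bar y)|_{L^q(Q)}.
\]
Since $\bar y$ vanishes near $T$, condition \eqref{small} gives $\mathcal M_0\le C\delta$. Let $\Psi(Z)$ be the state pair that Proposition \ref{linear} assigns to the data \eqref{data}. By \eqref{quad} and $\mathcal R(0)=0$, there is $C_1$, independent of $\eps$, such that
\[
|\Psi(Z)|_{\mathcal Z}\le C_1\big(\mathcal M_0+|Z|_{\mathcal Z}^2\big),\qquad
|\Psi(Z)-\Psi(Z')|_{\mathcal Z}\le C_1\big(|Z|_{\mathcal Z}+|Z'|_{\mathcal Z}\big)|Z-Z'|_{\mathcal Z}.
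\]
For small $\delta$, the map $\Psi$ is a contraction of the closed ball of radius $2C_1\mathcal M_0$. Its fixed point and the associated control $\tilde u$ satisfy the estimate in (ii).

After decreasing $\delta$ once more, $u=\bar u+\tilde u$ and $v_k=\xi_kp_k$ satisfy \eqref{adm}. By Lemma \ref{wp}, $y=\bar y+\eta$ is their state and $p_k=p_k(v)$. By Proposition \ref{nash}, $v$ is the Nash equilibrium for $u$. Finally, $\bar y(T)=0$ and $\rho^{1/2}\eta$ is bounded, so $y(T)=0$.
\end{proof}

\subsection{Initial values of arbitrary size}

\begin{proof}[Proof of Theorem \ref{large}]
Here $\ba=\ba(\zeta)$, $\ba(0)=0$, and $\ba_\zeta$ is bounded and uniformly positive definite. Under these conditions, \cite[Chapter V, Theorem 6.1]{LSU} shows that the uncontrolled problem with initial value $y_0$ has a solution $\hat y\in C^{2+\alpha,1+\alpha/2}(\overline\Omega\times[0,t])$ for every $t>0$.

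The time difference quotients of $\hat y$ solve equations $z_t=\nabla\cdot(A(x,t)\nabla z)$ with zero boundary values. The matrices $A$ have the same upper and lower bounds as $\ba_\zeta$. By the maximum principle and the energy estimate, these quotients are uniformly bounded and decay exponentially in $L^2(\Omega)$ at a uniform rate. Hence $\cN(\hat y(t))=-\hat y_t(t)\to0$ in $L^q(\Omega)$ as $t\to\infty$.

The map $\cN:W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)\to L^q(\Omega)$ is injective by strict monotonicity. It is a local diffeomorphism at zero by the inverse function theorem. It follows that $\hat y(t)\to0$ in $W^{2,q}(\Omega)$, and hence in $Y$.

Now apply Theorem \ref{main} on a time interval of length one, with $\bar y=0$, $b=0$, $\xi_k=0$ and zero targets. In this case $U=\overline\Omega$, so (G) holds. For $t_0$ large, we obtain a leader control that by itself steers $\hat y(t_0)$ to zero on $(t_0,t_0+1)$, with state in $W^{2,1}_q$.

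Join this state to $\hat y|_{(0,t_0)}$ and extend it by zero. For every $T>T_0:=t_0+1$, the result is a null trajectory starting at $y_0$. For this trajectory and the given targets, \eqref{small} holds once all the ratios $\mu_k/\nu_k$ are large enough. Theorem \ref{main} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} F. Alabau-Boussouira and M. L\'eautaud, \emph{Indirect controllability of locally coupled wave-type systems and applications}, J. Math. Pures Appl. 99 (2013), 544--576.

\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, \emph{New results on the Stackelberg--Nash exact control of linear parabolic equations}, Systems Control Lett. 104 (2017), 78--85.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, \emph{Stackelberg--Nash exact controllability for linear and semilinear parabolic equations}, ESAIM Control Optim. Calc. Var. 21 (2015), 835--856.

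\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{CSSV} T. C. A. de Carvalho, S. Silva, G. R. de Sousa-Neto and F. de B. Vieira, \emph{Stackelberg--Nash controllability for a multi-objective Stefan problem}, arXiv:2605.00999.

\bibitem{DLZ} Y. Dong, X. Liu and X. Zhang, \emph{A class of multi-objective control problems for quasi-linear parabolic equations}, arXiv:2410.08532.

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u and E. Zuazua, \emph{Null controllability of linear heat and wave equations with nonlocal spatial terms}, SIAM J. Control Optim. 54 (2016), 2009--2019.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, \emph{The cost of approximate controllability for heat equations: the linear case}, Adv. Differential Equations 5 (2000), 465--514.

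\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{Lions71} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{Lions88} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, 1988.

\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, \emph{Single input controllability of a simplified fluid-structure interaction model}, ESAIM Control Optim. Calc. Var. 19 (2013), 20--42.

\bibitem{Loli} C. Loli, G. J. Bautista, J. L\'imaco, R. Lobosco, D. Nina-Huaman and L. P. Yapu, \emph{Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system}, arXiv:2608.24379.

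\bibitem{Miller06} L. Miller, \emph{The control transmutation method and the cost of fast controls}, SIAM J. Control Optim. 45 (2006), 762--772.

\bibitem{Miller10} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{NL} M. R. Nu\~nez-Ch\'avez and J. L\'imaco, \emph{Hierarchic controllability for a nonlinear parabolic equation in one dimension}, arXiv:1912.00248.

\bibitem{PW} K. D. Phung and G. Wang, \emph{An observability estimate for parabolic equations from a measurable set in time and its applications}, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{RT} L. Rosier and L. de Teresa, \emph{Exact controllability of a cascade system of conservative equations}, C. R. Math. Acad. Sci. Paris 349 (2011), 291--296.

\bibitem{Russell} D. L. Russell, \emph{A unified boundary controllability theory for hyperbolic and parabolic partial differential equations}, Studies in Appl. Math. 52 (1973), 189--211.

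\end{thebibliography}

\end{document}
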